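\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,float}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\MSD}{\mathrm{MSD}}
\newcommand{\capa}{\mathrm{cap}}
\newcommand{\load}{\mathrm{load}}

\title{\bfseries Near-Optimal Linking of Unknown Clusters\\ over Networks of Known Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that observe the same model in a multi-task network may be far apart. Their estimates must then be relayed over links that all clusters share. We determine how much such linking can achieve, up to a polylogarithmic factor in time. We assume a known connected graph, shared randomness, bounded and well-separated models, and independent isotropic Gaussian local estimates of equal variance. For each deadline $T$ and accuracy $\eps$, we construct one strategy that is told nothing about cluster membership and runs for $T\cdot\mathrm{polylog}/\eps^4$ rounds. For every number and placement of clusters, its network mean-square deviation is at most $1+O(\eps)$ times that of the best $T$-round strategy that knows the placement and codes arbitrarily over the same links. Both errors are governed by an explicit combinatorial quantity. The upper bound extends to stochastic-gradient iterates for strongly convex risks. For initially separated targets that follow Gaussian random walks, the method tracks within a polylogarithmic factor of the best informed error, with no extra rounds. We also show that the guarantee cannot hold for each agent individually.
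\end{abstract}

\section{Introduction and Related Work}

In a multi-task network, several unknown models generate the data, and the agents that share a model form a cluster. An agent can divide its estimation error by the size of its cluster, provided it finds the other members and obtains their estimates. Diffusion methods address the first step by suppressing links between agents with different objectives \cite{chen,zhao}. Cooperation is then confined to connected pieces of each cluster. These pieces can be single agents when the clusters are interleaved.

Khawatmi, Sayed, and Zoubir \cite{ksz} proposed to use the suppressed links for relaying. In their linking scheme, every link carries one additional vector, selected for its closeness to the iterate of the recipient. Their aim was to connect separated members of a cluster to the largest possible extent. The scheme reaches two hops and was evaluated by simulation. It leads to two questions. What is the smallest error attainable in a given time, when all clusters compete for links of limited capacity? And how much is lost because the agents do not know whom they are looking for?

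Later work answers related questions. In collaborative mean estimation, an agent can pool its whole class if it may query any other agent \cite{asadi}. On a sparse graph, the gain established in \cite{galante} comes from its connected piece. Limits caused by distance or bandwidth are known for single tasks \cite{xu,carpentiero,tyurin}. Given exact labels, $C$ cluster averages can be pipelined along a spanning tree in a time of the order of the diameter plus $C$, and faster aggregation is possible on well-connected graphs \cite{su}. The universally optimal algorithms of \cite{hwz21} aggregate over known connected parts, and are optimal for the worst input on a given graph. To our knowledge, no earlier strategy competes with the best one for each placement of unknown, possibly disconnected clusters.

In this work we answer both questions for Gaussian iterates and well-separated models on a known graph. The smallest network error is determined by a \emph{fragmentation number}, which accounts for distance and congestion together. A single strategy attains it within a factor $1+O(\eps)$ for all placements, after a polylogarithmic slowdown. This is possible even though finding one particular partner can take nearly linear time. The reason is that a search becomes expensive only where many clusters wait behind a narrow cut. An informed strategy can help only a small fraction of those clusters, so abandoning all of them costs little.

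Several tools come from the theory of routing. The lower bound uses the moving cuts of \cite{dassarma,hwz20} and a standard ball-growing argument. The relay tables adapt hop-constrained tree embeddings and oblivious routing \cite{hhz,ghz}, with the reweighting of \cite{racke} and the random partitions of \cite{mpx}. Assigning a random tree to each object goes back to \cite{maggs}, and random start delays to \cite{lmr}. Our contributions are the characterization of the estimation error, the rule that abandons congested packets, and the proof that this rule matches every informed strategy. The routing facts that the main theorem needs are proved below.

Section 2 sets up the model and states the main result. Section 3 describes the linking scheme, and Section 4 bounds its error. Section 5 proves the lower bounds. Section 6 treats moving targets, and Section 7 gives two examples.

\medskip
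\noindent{\bf Notation}. Iterates, estimates, and observations are written in boldface, and true models carry the superscript $\circ$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm. Differential entropy $\mathsf h$ and mutual information $\mathsf I$ are in nats. The indicator of an event is $1\{\cdot\}$. Constants in $O(\cdot)$ are universal unless stated otherwise. The accuracy $\eps\in(0,1/20]$ is fixed throughout.

\section{Network and Data Model}

\subsection{Network Overview}

There are $N\ge2$ agents on a connected undirected graph with link set $\cE$. Communication proceeds in synchronous rounds. In one round, each link carries $bM$ bits in each direction, where $b\ge1$ is an integer. This is one vector of $\mathbb R^M$ at $b$-bit precision. The agents share a source of randomness.

A \emph{placement} is a partition of the agents into clusters $\cC_1,\dots,\cC_C$. The number, sizes, and locations of the clusters are arbitrary. Every $k\in\cC_m$ has the model $w_k^\circ=w^\circ_{\cC_m}\in\mathbb R^M$, and for some $R\ge\delta>0$,
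\begin{equation}\label{eq:sep}
\|w^\circ_{\cC_m}\|_\infty\le R,\qquad
\|w^\circ_{\cC_m}-w^\circ_{\cC_{m'}}\|_\infty\ge\delta\quad(m\ne m').
\end{equation}

\subsection{Data Model}

As in \cite{ksz}, each agent computes a stand-alone iterate $\bpsi_k$ from its own data. We take these iterates to be independent across agents. For a small step-size $\mu$, stochastic-gradient iterates are approximately Gaussian with variance $O(\mu)$. Our optimality statements concern the model
\begin{equation}\label{eq:gauss}
\bpsi_k\sim\mathcal N(w_k^\circ,\sigma^2I_M).
\end{equation}
This model is exact when $\bpsi_k$ is the mean of independent isotropic Gaussian measurements of $w_k^\circ$. The mean is then a sufficient statistic, so our lower bounds also cover strategies that use the raw measurements. The upper bound in Section 4 does not require \eqref{eq:gauss}.

\subsection{Problem Formulation}

In a \emph{strategy}, each message and each final estimate $\bw_k$ is an arbitrary function of the agent's iterate, the messages it has received, and the random source. Performance is measured, as in \cite{ksz}, by the network mean-square deviation
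\[
\MSD\triangleq\sum_{k=1}^N\E\,\|\bw_k-w_k^\circ\|^2 .
\]
A \emph{blind} strategy may depend on the graph and on numerical parameters such as $\sigma$ and $R$. It may not depend on the placement, on $C$, or on the models. An \emph{informed} strategy is designed for one placement. For each model, it is also told a cube of side $6\sigma/\eps$ that contains it.

Let $\MSD^\star(T)$ be the infimum of the MSD over informed $T$-round strategies, under \eqref{eq:gauss}, when the models are independent and uniform on their cubes. This value does not depend on where the cubes are. It is a lower bound on the worst-case MSD over any set of models that contains such a product of cubes.

\subsection{Main Result}

Let $D\ge1$ be an integer. A \emph{$D$-separation} consists of integers $y_e\ge0$ for $e\in\cE$ and disjoint nonempty sets of agents $V_1,V_2,\dots$, called \emph{cores}. We require that distinct cores be at distance greater than $D$ when link $e$ has length $1+y_e$. For $1\le z\le N$, define
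\begin{equation}\label{eq:F}
F_z(D)\triangleq\max_{D\text{-separations}}
\Bigg[\sum_{m,p}\min\Big\{1,\frac{|\cC_m\cap V_p|}{z}\Big\}-3b\sum_{e\in\cE}y_e\Bigg].
\end{equation}
We call $F_1(D)$ the \emph{fragmentation number}. It counts the nonempty \emph{fragments} $\cC_m\cap V_p$ and charges for the lengthening needed to separate them. Values $z>1$ are needed only for tracking. Taking a single core gives $F_1(D)\ge C$ and $F_z(D)\ge1$. Put
\[
D_T\triangleq2T\lceil(\ln N)/\eps\rceil .
\]

\begin{theorem}\label{th:main}
Assume \eqref{eq:gauss} and $\delta\ge(16M\sigma/\eps)\sqrt{\ln(48N^2M/\eps)}$. For every connected graph and every integer $T\ge1$, there is a blind strategy that runs for
\[
O(TL^8/\eps^4)\ \text{rounds},\qquad L=\log_2\frac{2NMTR}{\eps\sigma},
\]
and satisfies, for every placement and all models obeying \eqref{eq:sep},
\begin{equation}\label{eq:main}
\MSD\;\le\;(1+11\eps)\,M\sigma^2F_1(D_T)\;\le\;(1+15\eps)\,\MSD^\star(T).
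\end{equation}
Its relay tables are computed from the graph in randomized polynomial time.
\end{theorem}

Since $\sigma^2=O(\mu)$, the condition on $\delta$ is a small step-size condition. It depends only logarithmically on $N$ and not at all on $C$.

\section{Linking Scheme}

\subsection{Relay Hierarchies}

Fix $D$. Let $J=\lceil2\log_2N\rceil$, and let $h$ be the smallest power of two with $h\ge(4DJ/\eps)\ln(2NJ/\eps)$. A \emph{hierarchy} $H$ consists of the following objects for each level $j=0,\dots,J$.
\begin{itemize}
\item A partition of the agents into \emph{parts}. Level $0$ consists of singletons, and level $j$ refines level $j+1$.
\item For each part, a rooted spanning tree of the induced subgraph, of depth at most $h$.
\item Integer link lengths $\lambda_j(e)\ge1$, with $\lambda_J\equiv1$.
\end{itemize}
Agent $k$ is \emph{interior} in $H$ if, for every $j$, its level-$j$ part contains all agents within $\lambda_j$-distance $D$ of $k$. For a part $A$ of level $j<J$, let $P_A$ be the path in the level-$(j+1)$ tree from the root of $A$ to the root of that tree. Parts of different levels are regarded as distinct. For $A$ of level $j$ and $e\in\cE$, define
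\[
\capa(A)\triangleq\sum_{e'\text{ touching }A}\big(\lambda_j(e')-1\big),
\qquad
\load_H(e)\triangleq\sum_{A':\,e\in P_{A'}}\capa(A').
\]
Informally, $\capa(A)$ limits the traffic that any strategy can deliver to the interior agents of $A$ in time. The next lemma provides routes for that much traffic from all parts at once.

\begin{lemma}\label{lem:hier}
Let $S$ be the smallest power of two with $S\ge\max\{|\cE|,2\ln(2N)/\eps^2\}$. In randomized polynomial time one can find hierarchies $H_1,\dots,H_S$ such that every agent is interior in at least $(1-2\eps)S$ of them and
\begin{equation}\label{eq:load}
\frac1S\sum_{s=1}^S\load_{H_s}(e)\le24hJ\qquad\text{for all }e\in\cE.
\end{equation}
\end{lemma}

\begin{proof}
\emph{One hierarchy.} Given a probability vector $(x_e)_{e\in\cE}$, put $X_e=h(1+|\cE|x_e)$ and $\lambda_j(e)=1+\lfloor2^{-j}X_e\rfloor$ for $j<J$. We form levels $J,J-1,\dots,1$ in turn, starting from the whole network. To form level $j$, we split each current part as follows. Every agent $u$ in it draws an independent exponential variable $\xi_u$ of rate $\theta=\eps/(4DJ)$. Agent $k$ joins the agent $u$ that minimizes $\mathrm{dist}(u,k)-\xi_u$, where distances use $\lambda_j$ inside the part being split.

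If $k$ joins $u$, then so does every agent on a shortest path between them, and $\mathrm{dist}(u,k)\le\xi_u$. Each new part therefore has a shortest-path tree rooted at its $u$. If some $\xi_u$ exceeds $h$, we use singletons at all levels instead. This has probability at most $NJe^{-\theta h}\le\eps/2$. In either case, every path to a root at level $j$ has $\lambda_j$-length at most $h$.

For every real $t$ we have $\Pr(\xi_u>t+2D)\ge e^{-2\theta D}\Pr(\xi_u>t)$. Condition on the other variables and sum over $u$. This shows that the minimizer at $k$ wins by more than $2D$ with probability at least $1-2\theta D$. In that case all agents within distance $D$ of $k$, inside the part being split, join the same $u$.

Since $\lambda_j\ge\lambda_{j+1}$, the $\lambda_j$-ball of radius $D$ about $k$ lies in the corresponding $\lambda_{j+1}$-ball. Once the latter is inside the level-$(j+1)$ part, restricting distances to that part does not change the former. At level $0$ the ball is $\{k\}$, because $\lambda_0>h\ge D$. Thus $k$ fails to be interior with probability at most $2\theta DJ+\eps/2=\eps$.

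Since $\sum_eX_e=2h|\cE|$, the parts $A$ of any level $j<J$ satisfy
\[
\sum_A\capa(A)\le\frac{4h|\cE|}{2^j},\qquad
\sum_{e\in P_A}x_e\le\frac{2^{j+1}}{|\cE|}.
\]
For $j+1<J$, the second bound follows from $\lambda_{j+1}(e)\ge2^{-j-1}h|\cE|x_e$. For $j+1=J$, it follows from $2^J\ge|\cE|$. Hence every outcome obeys
\begin{equation}\label{eq:cost}
\sum_ex_e\load_H(e)\le8hJ,\qquad \max_e\load_H(e)\le W\triangleq8h|\cE|.
\end{equation}

\emph{The list.} Draw $H_s$ as above, with $x_e$ proportional to $\exp(\sum_{s'<s}\load_{H_{s'}}(e)/W)$. By \eqref{eq:cost} and $e^t\le1+2t$ on $[0,1]$, the sum of these exponentials grows by a factor of at most $1+16hJ/W$ per step. Therefore
\[
\sum_s\load_{H_s}(e)\le W\ln|\cE|+16hJS\le24hJS .
\]
By Azuma's inequality, some agent fails to be interior more than $2\eps S$ times with probability at most $Ne^{-S\eps^2/2}\le1/2$. If this occurs, we repeat the construction.
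\end{proof}

\subsection{Relaying and Retiring}

The scheme has two more parameters: a noise radius $r\le\eps\delta/(8M)$ and a rounding step $q\in(0,r]$. Define
\[
\nu=\frac{144bJ}{\eps},\qquad
\tau=\Big\lceil\log_2\frac{2hJ|\cE|N}{\eps}\Big\rceil,\qquad
Q_0=\lceil2\nu\rceil+\tau,\qquad Q=\lceil Q_0/\eps\rceil .
\]
Agents with nearby iterates use a random grid to select the same hierarchy without communicating. Their packets climb that hierarchy and merge where they meet. A packet holds a key, a sum, and a count. Its \emph{size class} is $\lfloor\log_2(\text{count})\rfloor$.

\begin{algorithm}[H]
\caption{(Blind linking scheme)}
Perform $\lceil\log_2(N/\eps)\rceil$ independent trials of steps 1--5.
\begin{enumerate}
\item Draw a shared, uniformly shifted grid of half-open cubes of side $8Mr/\eps$. The \emph{key} of agent $k$ is the index of the cell containing $\bpsi_k$. Its \emph{margin} is the distance from $\bpsi_k$ to the boundary of that cell. The agent is \emph{eligible} if its margin exceeds $2r$ and $\|\bpsi_k\|_\infty\le2R$.
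\item Draw a shared $\tau$-wise independent hash function. It assigns to each key a uniform pair consisting of a hierarchy from Lemma \ref{lem:hier} and a delay $\Delta\in\{0,\dots,h-1\}$.
\item Each eligible agent that is interior in the hierarchy of its key creates a packet of count one. The sum in this packet is an independent unbiased rounding of $\bpsi_k$ to $q\mathbb Z^M$.
\item Run phases $j=0,\dots,J-1$, each with $2h$ frames. In phase $j$, a packet at depth $a\ge1$ in a level-$(j+1)$ tree of its hierarchy is due on the link to its parent in frame $\Delta+h-a+1$. Active packets with the same key at the same agent merge by adding their sums and counts. \emph{If more than $Q$ packets of one size class are due on a directed link in one frame, all of them retire where they are.} Otherwise they are sent. After the last phase, all packets retire.
\item The agents that contributed to a retired packet form a \emph{block}. Reverse the transmissions of step 4 to return the final sum and count to each of them. Agent $k$ \emph{accepts} the trial if it created a packet and its margin exceeds $4r$.
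\end{enumerate}
Agent $k$ takes the average of its block in the first trial it accepts and projects it onto $\{w:\|w-\bpsi_k\|_\infty\le3r\}$. The result is $\bw_k$. If it accepts no trial, then $\bw_k=\bpsi_k$.
\end{algorithm}

A parent sends one frame after its children. Hence, at the start of phase $j$, all unretired contributions with a given key from a given level-$j$ part are in one packet at the root of that part. The same holds for level $J$ at the end.

Let $L_0=\log_2(2NMDR/(\eps q))$. A packet has $O(ML_0)$ bits, and $Q=O(bL_0/\eps^2)$. There are at most $J$ size classes, so a frame takes $O(L_0^3/\eps^2)$ rounds. Since $h=O(DL_0^2/\eps)$, the algorithm takes
\begin{equation}\label{eq:time}
O(DL_0^7/\eps^3)\ \text{rounds}.
\end{equation}
A random polynomial of degree less than $\tau$ over a binary field provides the hash function.

\section{Mean-Square-Error Analysis}

If $n$ agents share the average of $n$ independent unbiased iterates of equal variance, their errors sum to the error of one iterate. The main task is therefore to count blocks.

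\subsection{The Number of Blocks}

\begin{lemma}\label{lem:blocks}
Fix the eligible agents and their keys in one trial. Suppose that two eligible agents have the same key exactly when they belong to the same cluster. Then, in expectation over the hash function:
\begin{enumerate}
\item[(a)] the number of blocks is at most $F_1(D)/(1-\eps)^2+\eps$;
\item[(b)] for each power of two $z\le N$, the number of blocks with size in $[z,2z)$ is at most $4F_z(D)/(1-\eps)^2+\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $z$, with $z=1$ for part (a).

\emph{Step 1: a separation for each hierarchy.} For each $H$ in the list, consider the following deterministic process, which is used only in the analysis. Initially, all eligible agents that are interior in $H$ are \emph{live}. Visit the levels $j=0,\dots,J$ in order. Let $n_m(A)$ be the number of live agents of $\cC_m$ in part $A$ when it is visited. We \emph{close} $A$ if
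\begin{equation}\label{eq:close}
\sum_m\min\{1,n_m(A)/z\}>\frac{3b}{\eps}\,\capa(A).
\end{equation}
The live agents of a closed part form a core and cease to be live. Since $\capa(A)=0$ at level $J$, every initially live agent ends in a core.

Let $y_e$ be the sum of $\lambda_j(e)-1$ over the closed parts touching $e$, where $j$ is the level of the part. Take $k$ and $k'$ in the cores of distinct parts $A$ and $A'$, where the level $j$ of $A$ is at most that of $A'$. Then $k'\notin A$. A path from $k$ to $k'$ uses links touching $A$ until it first leaves $A$. On these links $1+y_e\ge\lambda_j(e)$. Since $k$ is interior, the path has length greater than $D$. Thus the cores and the $y_e$ form a $D$-separation.

Give a fragment of size $n$ the weight $\min\{1,n/z\}$, and let $K(H)$ be the total weight. Summing \eqref{eq:close} over the closed parts gives $3b\sum_ey_e\le\eps K(H)$. By \eqref{eq:F},
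\begin{equation}\label{eq:K}
K(H)\le F_z(D)/(1-\eps).
\end{equation}
From now on, the fragments and live agents of a cluster are those of the process for its own hashed hierarchy. Let $K$ be the total weight of these fragments. Each cluster receives a uniform hierarchy, so $\E K$ also satisfies the bound \eqref{eq:K}.

\emph{Step 2: live agents cause little congestion.} Call a packet in phase $j$ \emph{regular} if at least $z/2$ of its contributors are still live after level $j$. Fix a link $e$, a phase $j$, and a frame. If cluster $m$ has a regular packet due on $e$, then $\sum_An_m(A)\ge z/2$. Here the sum is over the unclosed level-$j$ parts of its hierarchy with $e\in P_A$. For a fixed $H$, the number of clusters satisfying this inequality is at most
\[
2\sum_A\sum_m\min\{1,n_m(A)/z\}\le\frac{6b}{\eps}\,\load_H(e).
\]
Given $H$, at most one of the $h$ delays makes a packet due on $e$ in the chosen frame.

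The number of regular packets is therefore bounded by a sum $Z$ of indicators, one for each cluster with eligible agents. Each indicator depends only on the hash value of its cluster. They are $\tau$-wise independent, and $\E Z\le\nu$ by \eqref{eq:load}. It follows that
\[
\Pr(Z\ge Q_0)\le\E\binom Z\tau\Big/\binom{Q_0}{\tau}
\le\Big(\frac{\nu}{Q_0-\tau}\Big)^{\tau}\le2^{-\tau}.
\]
With probability at least $1-\eps/N$, every link in every frame has fewer than $Q_0$ regular packets due. The complementary event adds at most $\eps$ to the expected number of blocks.

\emph{Step 3: counting.} Suppose that event does not occur. Packets retired by congestion retire in groups of more than $Q_0/\eps$, all of one size class. Hence, within each size class, at most a fraction $\eps$ of the blocks come from regular packets retired by congestion.

It remains to count the other blocks. For a fragment formed at level $j$, let its \emph{remnant} be the set of its members whose contributions reach the root of their level-$j$ part while still active. At that point they are in one packet, so each remnant lies in one block. Each of the blocks being counted consists of whole remnants and fewer than $z/2$ other agents.

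For $z=1$, each such block contains a nonempty remnant, so there are at most $K$ of them. For a block with size in $[z,2z)$, the remnants have total size at least $z/2$. Each of them has size at most $2z$ times the weight of its fragment. The block thus accounts for weight at least $1/4$, and there are at most $4K$ such blocks. Dividing by $1-\eps$ and taking expectations proves both claims.
\end{proof}

\subsection{Error Bound}

The blocks depend on the iterates through the keys. The two margins in the algorithm prevent this dependence from biasing the bound.

\begin{theorem}\label{th:upper}
Let the iterates be independent, with $\mathrm{Tr}\,\mathrm{Cov}(\bpsi_k)\le v$ and $\|\E\bpsi_k-w_k^\circ\|\le\beta$. Put $Y=\max_k\|\bpsi_k-w_k^\circ\|_\infty$. Under \eqref{eq:sep}, for every placement, Algorithm 1 satisfies
\begin{equation}\label{eq:upper}
\MSD\le(1+9\eps)\Big(v+\frac{Mq^2}{4}\Big)F_1(D)+2N\beta^2+16NM\,\E\big[Y^2\,1\{Y>r\}\big].
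\end{equation}
\end{theorem}

\begin{proof}
Let $\Omega=\{Y\le r\}$. Outside $\Omega$, the projection gives $\|\bw_k-w_k^\circ\|_\infty\le4Y$. This accounts for the last term, and we may assume $\Pr(\Omega)>0$.

On $\Omega$, the model of an eligible agent lies in the same cell as its iterate. Distinct models lie in distinct cells, because the side is at most $\delta$. Hence Lemma \ref{lem:blocks} applies. Every block average is within $r+q$ of its model in the maximum norm, so the projection has no effect.

Condition on iterates in $\Omega$. The trials are then independent and identically distributed. The margin of agent $k$ is at most $4r$ with probability at most $\eps$, and the agent fails to be interior with probability at most $2\eps$. So it accepts a trial with probability at least $1-3\eps$, and accepts none with probability at most $\eps/N$. Let $\boldsymbol e_k$ be its squared error in the first trial if it accepts that trial, and zero otherwise. The contribution of $\Omega$ to the MSD is at most
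\begin{equation}\label{eq:first}
\frac1{1-3\eps}\sum_k\E[1\{\Omega\}\boldsymbol e_k]+\eps(v+\beta^2).
\end{equation}

Call cluster $m$ \emph{safe} if its model is more than $3r$ from the boundary of its cell in the first trial. On $\Omega$, only members of safe clusters can accept. Write $\Omega=\Omega_m\cap\Omega_{-m}$, where the two events concern the iterates inside and outside $\cC_m$.

On $\Omega$, all members of a safe cluster are eligible and have the key of their model. Let $\mathcal B_m$ be the family of blocks of $\cC_m$ that results from assigning them this status and key. It is determined by the grid, the hash function, and the iterates outside $\cC_m$. It is therefore independent of the iterates and roundings inside $\cC_m$.

With $v'=v+Mq^2/4$, the expected squared errors in a fixed block $B$ sum to at most $v'+|B|\beta^2$. Dropping the indicator of $\Omega_m$ and then restoring it by independence, we obtain
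\begin{align*}
\sum_{k\in\cC_m}\E[1\{\Omega\}\boldsymbol e_k]
&\le v'\,\E\big[1\{\Omega_{-m},\,m\text{ safe}\}\,|\mathcal B_m|\big]+|\cC_m|\beta^2\\
&=\frac{v'}{\Pr(\Omega_m)}\,\E\big[1\{\Omega,\,m\text{ safe}\}\,|\mathcal B_m|\big]+|\cC_m|\beta^2 .
\end{align*}
Now $\Pr(\Omega_m)\ge\Pr(\Omega)$. By Lemma \ref{lem:blocks}(a), the sum over $m$ is at most $v'[F_1(D)/(1-\eps)^2+\eps]+N\beta^2$. Substitute this in \eqref{eq:first}, and use $F_1(D)\ge1$ and $\eps\le1/20$.
\end{proof}

Theorem \ref{th:upper} covers the strongly convex risks of \cite{ksz} when the data streams are independent. Under the assumptions made there, the steady-state error of each iterate has mean $O(\mu)$, second moment $O(\mu)$, and fourth moment $O(\mu^2)$; see Section 4 of that work. Take $r=\eps\delta/(8M)$ and $q=\mu$, and use $Y^21\{Y>r\}\le Y^4/r^2$. For small $\mu$ this gives
\[
\MSD\le(1+9\eps)\,v\,F_1(D)+O(\mu^2),
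\]
where the last constant depends on $N$, $M$, $r$, and the risks. The stand-alone recursions keep running during linking, and the algorithm can be repeated on fresh iterates. It keeps no record of the clusters, so the placement may change between repetitions.

\section{Performance Limits}

\subsection{Informed Strategies}

\begin{lemma}\label{lem:lower}
Assume \eqref{eq:gauss}, with independent random cluster models. Suppose that the differential entropy of each model, given $n\ge1$ of its iterates, is at least $(M/2)\ln(2\pi e\,u_n)$, where $nu_n\ge a\min\{1,n/z\}$ for some $a>0$. Then every $T$-round strategy, even one designed for the placement and the priors, has
\[
\MSD\ge e^{-\eps}Ma\,F_z(D_T).
\]
\end{lemma}

\begin{proof}
By conditioning on the random source, we may assume the strategy is deterministic. Fix a $D_T$-separation. Let $d_p(k)$ be the distance from $V_p$ to $k$ under the lengths $1+y_e$. Put $\kappa=\lceil(\ln N)/\eps\rceil$ and $O_{p,i}=\{k:d_p(k)\le iT\}$ for $0\le i\le\kappa$. The sets $O_{p,\kappa}$ are disjoint, since $D_T=2\kappa T$.

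\emph{Few messages cross a moving boundary.} Fix $p$ and $1\le i\le\kappa$. Let $U_t=\{k:d_p(k)\le iT-t\}$, which shrinks from $O_{p,i}$ to $O_{p,i-1}$ as $t$ goes from $0$ to $T$. Let $\Pi_{p,i}$ list the messages sent in round $t$ from outside $U_{t-1}$ into $U_t$, for $t=1,\dots,T$. Let $\Psi_{p,i}$ list the iterates in $O_{p,i}$. By induction on $t$, these two lists determine everything known to the agents of $U_t$ after round $t$. In particular, they determine the estimates in $O_{p,i-1}$.

A message from $k'$ to $k$ over link $e$ is listed only if
\[
d_p(k)\le iT-t\le d_p(k')-2 .
\]
Since $d_p(k')\le d_p(k)+1+y_e$, at most $y_e$ integers lie in this range. The integer $iT-t$ determines $(i,t)$, and the recipient $k$ determines $p$. All the lists $\Pi_{p,i}$ together therefore contain at most $2\sum_ey_e$ messages.

Put $\iota_{m,p,i}=(2/M)\,\mathsf I(w^\circ_{\cC_m};\Pi_{p,i}\mid\Psi_{p,i})$. The models remain independent given $\Psi_{p,i}$. Hence the sum over $m$ of these mutual informations is at most the entropy of $\Pi_{p,i}$. Each message has $bM$ bits, so
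\begin{equation}\label{eq:info}
\sum_{m,p,i}\iota_{m,p,i}\le4(\ln2)\,b\sum_ey_e\le3b\sum_ey_e .
\end{equation}

\emph{Each fragment incurs an error.} Consider a nonempty fragment $\cC_m\cap V_p$, and let $n_i=|\cC_m\cap O_{p,i}|$. Since $1\le n_0\le n_\kappa\le N$, some $i\in\{1,\dots,\kappa\}$ satisfies $n_{i-1}\ge e^{-\eps}n_i$. The Gaussian law maximizes entropy for a given second moment. So every $k\in\cC_m\cap O_{p,i-1}$ has
\[
\E\|\bw_k-w_k^\circ\|^2\ge\frac{M}{2\pi e}\exp\Big(\frac2M\,\mathsf h(w^\circ_{\cC_m}\mid\Psi_{p,i},\Pi_{p,i})\Big)\ge Mu_{n_i}e^{-\iota_{m,p,i}}.
\]
The errors of these $n_{i-1}$ agents sum to at least
\[
e^{-\eps}Ma\min\{1,n_0/z\}\,e^{-\iota_{m,p,i}}
\ge e^{-\eps}Ma\big(\min\{1,n_0/z\}-\iota_{m,p,i}\big).
\]
Different fragments involve disjoint sets of agents. Sum over the fragments, apply \eqref{eq:info}, and maximize over the separation.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

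Run Algorithm 1 with $D=D_T$, $q=\sigma\sqrt\eps$, and $r=2\sigma\sqrt{\ln(48N^2M/\eps)}$. The hypothesis on $\delta$ says that $r\le\eps\delta/(8M)$. The number of rounds follows from \eqref{eq:time}. Summing over coordinates and using the Cauchy--Schwarz inequality gives
\[
\E[Y^21\{Y>r\}]\le3NM\sigma^2e^{-r^2/(4\sigma^2)} .
\]
The last term of \eqref{eq:upper} is thus at most $\eps M\sigma^2$. With $v=M\sigma^2$ and $\beta=0$, this proves the first inequality in \eqref{eq:main}.

For the second, let $\omega$ be uniform on $[0,s]$ with $s=6\sigma/\eps$, and let $\zeta\sim\mathcal N(0,\sigma^2/n)$ be independent of it. Write $d(t)$ for the distance from $t$ to $[0,s]$. Integrating over $\omega$ gives $\E\,d(\omega+\zeta)\le\E\zeta^2/(2s)$. Entropy is at most the cross-entropy with the density $e^{-d(t)/\sigma}/(s+2\sigma)$, so
\[
\mathsf h(\omega+\zeta)\le\ln(s+2\sigma)+\frac{\sigma}{2s}\le\mathsf h(\omega)+\frac\eps2 .
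\]
Consequently $\mathsf h(\omega\mid\omega+\zeta)=\mathsf h(\omega)+\mathsf h(\zeta)-\mathsf h(\omega+\zeta)\ge\mathsf h(\zeta)-\eps/2$. The mean of $n$ iterates is sufficient for their model. Hence Lemma \ref{lem:lower} applies with $u_n=e^{-\eps}\sigma^2/n$, $z=1$, and $a=e^{-\eps}\sigma^2$. It gives
\[
\MSD^\star(T)\ge e^{-2\eps}M\sigma^2F_1(D_T).
\]
Finally, $(1+11\eps)e^{2\eps}\le1+15\eps$ for $\eps\le1/20$. \qed

\subsection{Individual Agents}

The network MSD in Theorem \ref{th:main} cannot be replaced by the errors of individual agents. Take $\eps=1/20$ and consider two stars with $n$ leaves each, whose centers are joined by one link. Allow only placements in which all clusters are singletons, except for at most one pair of leaves on opposite sides. In an informed strategy, the two partners exchange their iterates at constant precision relative to their known cube. Each then has error at most $0.6M\sigma^2$ after $O(1)$ rounds.

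\begin{proposition}
Assume \eqref{eq:gauss}, and let $[-R,R]^M$ contain $2N$ cubes of side $120\sigma$ at mutual distance at least $\delta$ in the maximum norm. Suppose that a blind $T$-round strategy gives both partners mean-square error at most $0.75M\sigma^2$, for every such placement with a pair and all models obeying \eqref{eq:sep}. Then $T=\Omega(N/(bM\log N))$.
\end{proposition}

\begin{proof}
We use the set-disjointness bound of \cite{razborov}. Two parties hold subsets of $\{1,\dots,n\}$ with at most one common element. They need $\Omega(n)$ bits to decide with error probability at most $1/3$ whether there is one, even with shared randomness.

For each $j\le n$, the parties draw a common model, a left model, and a right model, uniformly from three separate cubes. They also draw a model for each center. Each party simulates one star. It gives leaf $j$ the common model if $j$ is in its set, and otherwise the model of its own side. One run of the strategy costs $2bMT$ bits.

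The left party projects each estimate onto the cube of the true model and records the squared error, which is $O(M\sigma^2)$. If the sets meet, some left leaf has expected error at most $0.75M\sigma^2$. If they do not, each model affects only one iterate. The entropy bound of Section 5.2 then shows that every leaf has expected error at least $e^{-1/20}M\sigma^2>0.95M\sigma^2$. By Hoeffding's inequality, $O(\log N)$ independent runs distinguish the two cases.
\end{proof}

\section{Tracking Application}

When the models move, old data lose their value and no deadline has to be imposed. Let the cluster models follow independent random walks with $\mathcal N(0,\gamma^2I_M)$ increments. At time $i\ge1$, agent $k$ observes
\[
\boldsymbol d_{k,i}=w^\circ_{k,i}+\boldsymbol v_{k,i},\qquad \boldsymbol v_{k,i}\sim\mathcal N(0,\sigma_v^2I_M),\qquad\sigma_v\ge\gamma>0,
\]
with independent noises. One round of communication follows, and each agent then predicts $w^\circ_{k,i+1}$. Let $\MSD^\star_i$ be the infimum of the network MSD at time $i$ over all strategies that know the placement and the initial positions.

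\begin{theorem}\label{th:track}
Fix a horizon $i_{\max}$, let $R\ge\max\{\delta,\sigma_v\}$, and put $L=\log_2(2NMRi_{\max}/\gamma)$. There is a universal constant $c$ for which the following holds. On every connected graph there are a blind strategy and a time $i_0=O(L^9\sigma_v/\gamma)$ such that, if the initial positions satisfy \eqref{eq:sep} with $\delta\ge cM\sqrt{\sigma_v\gamma L}$, then for every placement,
\[
\MSD_i\le O(L^{11})\,\MSD_i^\star\qquad(i_0\le i\le i_{\max}).
\]
\end{theorem}

\begin{proof}
Take $\eps=1/20$. Let $T_0$ be the power of two in $[\sigma_v/\gamma,2\sigma_v/\gamma)$. A \emph{scale} is a number $T\in\{1,2,4,\dots\}$ with $T<T_0$. For each scale put $g_T=\sigma_v^2/(\gamma T)^2>1$.

\emph{Lower bound.} The last increment is unpredictable, so $\MSD_i^\star\ge NM\gamma^2$. Now fix a scale $T\le i$. On the interval $[i-T,i]$, write the trajectory of a cluster as
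\[
w^\circ_{i-T+t}=w^\circ_{i-T}+(t/T)\,\omega+\eta_t ,
\]
where $\omega\sim\mathcal N(0,\gamma^2TI_M)$ is independent of the Gaussian bridge $(\eta_t)$. Reveal to all agents the bridges, the increments at time $i+1$, and everything up to time $i-T$. Also give each agent its own $T$ new observations in advance.

What remains is to estimate $\omega$ in $T$ rounds. Each agent has a sufficient statistic of the form \eqref{eq:gauss}, with variance $\sigma_v^2/\sum_{t=1}^T(t/T)^2\ge\sigma_v^2/T$. The rest of its data is independent noise. Given $n$ such statistics, the posterior variance per coordinate is at least $u_n=\gamma^2T/(1+n/g_T)$. Since $nu_n\ge\frac12\gamma^2T\min\{n,g_T\}$, Lemma \ref{lem:lower} yields
\begin{equation}\label{eq:tracklow}
\MSD_i^\star\ge\tfrac13M\gamma^2\,T\,z\,F_z(D_T)\qquad\text{for }1\le z\le\min\{g_T,N\}.
\end{equation}

\emph{The strategy.} Each agent uses the mean of its first $T_0$ observations as a \emph{tag}. This tag replaces $\bpsi_k$ in step 1 of Algorithm 1. Its error about the initial position is Gaussian, with variance at most $\gamma^2T_0+\sigma_v^2/T_0\le3\sigma_v\gamma$ per coordinate.

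From time $2T_0$ on, we run Algorithm 1 repeatedly for every scale $T$, with $D=D_T$ and $q=\gamma$, and without the final projection. The value placed in a packet is the mean of the agent's last $T$ observations before the run starts. The $O(L)$ scales take turns on the links. With the truncation described next, packets have $O(ML)$ bits. By \eqref{eq:time}, a run at scale $T$ then lasts at most $\Lambda T$ time steps, where $\Lambda=O(L^9)$. Put $i_0=(\Lambda+2)T_0$.

Agent $k$ \emph{succeeds} at scale $T$ if it accepted a trial in the last completed run, and its block in the first such trial had at least $g_T$ members. It outputs the block average for its smallest successful scale $T_k$. If there is none, it sets $T_k=T_0$ and outputs the mean of its own last $T_0$ observations.

For a large constant $c_1$, every coordinate of every position and window mean has mean and standard deviation at most $\gamma2^{c_1L}$ in magnitude. Truncate the coordinates of all window means at $\pm\gamma2^{2c_1L}$. Take $r=c_2\sqrt{\sigma_v\gamma L}$ and $c=160c_2$. For large $c_1$ and then large $c_2$, Gaussian tail bounds give the following with probability at least $1-2^{-8c_1L}$: all tag errors are at most $r$ in the maximum norm, and no value used at time $i$ is truncated. By the Cauchy--Schwarz inequality, the complementary event contributes $O(NM\gamma^2)$ to the MSD.

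\emph{Upper bound.} It remains to bound the untruncated error, given tags with errors at most $r$. The blocks depend only on the tags and the shared randomness. They are independent of the increments and noises after time $T_0$. Given the blocks, the error of agent $k$ per coordinate is at most $\gamma^2(2\Lambda+2)T_k$ from drift, $\gamma^2T_k$ from noise, and $\gamma^2/4$ from rounding. If $T_k>1$, the agent fails at scale $T_k/2$. With $f_T$ denoting the expected number of agents that fail at scale $T$, we get
\[
\MSD_i\le O(\Lambda M\gamma^2)\Big(N+\sum_TTf_T\Big).
\]
Apply Lemma \ref{lem:blocks}(b) and the acceptance argument that led to \eqref{eq:first}. This gives
\[
f_T\le\eps+\frac1{1-3\eps}\sum_z2z\Big(\frac{4F_z(D_T)}{(1-\eps)^2}+\eps\Big)=O\Big(\sum_zzF_z(D_T)\Big),
\]
where $z$ ranges over the powers of two from $1$ to $\min\{g_T,N\}$. There are $O(L^2)$ pairs $(T,z)$. By \eqref{eq:tracklow}, each contributes $O(\Lambda)\MSD_i^\star$, as does the term $N$.
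\end{proof}

\section{Examples}

The following two networks have bounded degree and logarithmic diameter, yet their fragmentation numbers behave very differently.

\emph{Expanders.} Suppose that any family of pairs, with each agent in at most two pairs, can be joined by paths of length at most $\rho$ that use each link at most $\rho$ times. Bounded-degree expanders have this property with $\rho=O(\log N)$ \cite{leighton}. Consider a $2\rho$-separation with $K$ nonempty fragments. Choose one agent from each fragment and chain the chosen agents of each cluster. This gives at least $K-C$ pairs, and along each of their paths the $y_e$ sum to more than $\rho$. Hence $\sum_ey_e\ge K-C$, so $F_1(2\rho)=C$.

Under the assumptions of Theorem \ref{th:main}, blind linking therefore comes within a factor $1+11\eps$ of the fully pooled error $CM\sigma^2$ in polylogarithmic time. This holds for any placement, including $N/2$ scattered pairs. By comparison, the rule of \cite{ksz} averages a bounded number of iterates at each agent of such a graph.

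\emph{Trees.} A balanced binary tree can be split into pieces of at most $C$ agents by removing $O(N/C)$ links. Assign the agents of each piece to distinct clusters. Take the pieces as cores, with $y_e=D$ on the removed links. Then $F_1(D)\ge N(1-O(bD/C))$. No informed strategy improves appreciably on stand-alone estimation until $D_T$ is of order $C/b$.

\section{Conclusion}

For isotropic Gaussian iterates and well-separated models on a known graph, the fragmentation number determines the best network error attainable by linking, up to a factor $1+O(\eps)$ and a polylogarithmic change of deadline. Within these factors, neither knowledge of the clusters nor network coding improves on relaying and averaging. In the random-walk tracking model, the same scheme is within a polylogarithmic factor of the optimum at equal link speed.

The logarithmic exponents are large, so these results describe how performance scales, and the scheme is not tuned for small networks. It remains open whether the slowdown can be made independent of $N$, and whether comparable guarantees hold without advance knowledge of the graph or without separation between the models.

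\end{document}
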